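# Minimax Rates for Removing Hidden Confounding by Experimental Grounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment can measure the hidden confounding in a larger observational study, and a linear model for the confounding carries the correction beyond the experiment's population. Kallus, Puli and Shalit showed that this correction can be learned as fast as the observational regression, up to a parametric term. We show that it can be learned polynomially faster, and we find the optimal exponent. Suppose there are $n$ experimental and $N\ge n$ observational units, and the outcome regressions are $s$-Hölder in $d$ dimensions. With no smoothness of the covariate distributions or the propensity score, we attain mean squared error of order
$$\frac1n+\big(n^{\bar s}N^{2s}\big)^{-1/(d+\bar s)},\qquad \bar s=\min(s,1).$$
We prove a lower bound that matches up to a constant for $s\le1$ and up to a factor $n^{o(1)}$ for every $s>1$. For every $s$, the parametric rate is attainable if and only if $N^{2s}\gtrsim n^d$.

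## 1 Introduction

Health records and other observational datasets are large enough to reveal how treatment effects vary between people. Their weakness is that treatment may depend on unrecorded factors, which biases comparisons at any sample size. Randomized trials avoid this bias, but they tend to be small and to enroll a narrow population.

Kallus, Puli and Shalit [KPS18] combine the two sources by modeling only the bias. They assume it has the form $\theta_0^\top x$, fit the observational contrast by any regression method, and estimate $\theta_0$ from the residuals of that fit in the trial. If the first stage has mean squared error $r$, their main theorem gives squared error $O_p(r+1/n)$ for both $\theta_0$ and the corrected effect function. For $s$-Hölder regressions, the best uniform first-stage rate is $r=N^{-2s/(2s+d)}$ [Sto82].

Later work gives parametric rates under more structure. Yang et al. [Y+20] take the effect function to be parametric as well. Li [Li24] constructs efficient estimators in the linear-bias model, using sufficiently accurate estimates of the propensity and selection probabilities. Without such structure, the best exponent we know of comes from the polynomial matching estimator of Holzmann and Meister [HM24, Theorem 2]. Applied in each arm, under their density and support conditions, it gives $1/n+N^{-2s/d}$.

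In this paper we determine the minimax exponent for $\theta_0$, for all $s$, $d$ and $n\le N$. It improves on both rates above whenever they are polynomially slower than $1/n$. The gain has a simple source. A linear bias can be learned from any sufficiently varied subset of the trial, so we can rely on the few trial units that happen to have an unusually close neighbor in *both* observational arms.

Most of the work lies in showing that nothing better is possible when $1<s<d/2$. In that range an estimator could cancel derivatives of the regressions using clusters of many sizes and shapes, and the lower bound must account for all of them.

## 2 Setup

We use the framework of [KPS18]. A unit has covariates $X\in[0,1]^d$, treatment $T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and observed outcome $Y=Y(T)$. The events $E^{\rm Unc}$ and $E^{\rm Conf}$ mark the trial and observational populations. We observe two independent iid samples,
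$$(X_i^{\rm Unc},T_i^{\rm Unc},Y_i^{\rm Unc})_{i\le n}\quad\text{and}\quad(X_j^{\rm Conf},T_j^{\rm Conf},Y_j^{\rm Conf})_{j\le N},\qquad 1\le n\le N.$$
The trial propensity $e(x)=\mathbb P(T=1\mid X=x,E^{\rm Unc})$ is known.

**Definition 1 (Conditional average treatment effect).** $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Assumption 1 (Unconfounded experiment).** The pair $(Y(0),Y(1))$ is independent of $T$ given $X$ and $E^{\rm Unc}$, and is independent of the population given $X$.

The observational regressions, their contrast and the confounding function are
$$\mu_t(x)=\mathbb E[Y\mid X=x,T=t,E^{\rm Conf}],\qquad \omega=\mu_1-\mu_0,\qquad \eta=\tau-\omega .$$

For $s>0$, put $\ell=\lceil s\rceil-1$ and $\bar s=\min(s,1)$. The Hölder norm $\|f\|_s$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Vector norms are Euclidean. Constants $c,C>0$ depend only on the model parameters unless stated otherwise.

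## 3 Method

Let
$$Z_i=\left(\frac{T_i^{\rm Unc}}{e(X_i^{\rm Unc})}-\frac{1-T_i^{\rm Unc}}{1-e(X_i^{\rm Unc})}\right)Y_i^{\rm Unc}.$$
Its conditional mean given $X_i^{\rm Unc}$ is $\tau(X_i^{\rm Unc})$ [KPS18, Lemma 1]. We estimate the $k$th coordinate of $\theta_0$ by
$$\hat\theta_k=\sum_i a_iZ_i-\sum_j(2T_j^{\rm Conf}-1)\,b_jY_j^{\rm Conf}.\tag{1}$$
The weights $a,b$ depend only on $\mathcal D$, the collection of all covariates and the observational treatments. Their imbalance in arm $t$ is
$$I_t(a,b)=\sup_{\|f\|_s\le1}\Big|\sum_ia_if(X_i^{\rm Unc})-\sum_{j:\,T_j^{\rm Conf}=t}b_jf(X_j^{\rm Conf})\Big|.$$

**Lemma 1.** *If $\eta(x)=\theta_0^\top x$ and $\|\mu_0\|_s,\|\mu_1\|_s\le L$, then, with $\mathbf e_k$ the $k$th basis vector,*
$$\big|\mathbb E[\hat\theta_k\mid\mathcal D]-\theta_{0k}\big|\le\|\theta_0\|\,\Big\|\sum_ia_iX_i^{\rm Unc}-\mathbf e_k\Big\|+L(I_0+I_1).$$

We therefore minimize the strictly convex, coercive function
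$$V_k(a,b)=\|a\|^2+\|b\|^2+\Big\|\sum_ia_iX_i^{\rm Unc}-\mathbf e_k\Big\|^2+I_0(a,b)^2+I_1(a,b)^2.\tag{2}$$

> **Algorithm 1: Grounding by three-sample balancing**
>
> 1. **Input:** both samples, the trial propensity, the smoothness $s$, and any estimate $\hat\omega$ of $\omega$.
> 2. For $k=1,\dots,d$, minimize (2) and compute $\hat\theta_k$ from (1).
> 3. **Return:** $\hat\theta$ and $\hat\tau(x)=\hat\omega(x)+\hat\theta^\top x$.

Choosing weights by worst-case error is a standard principle [Don94, Kal20, AK21]. What matters here is that the trial weights are optimized too. The estimator of [KPS18] fixes them at their least-squares values, so it must predict $\omega$ at every trial unit.

The following count, made rigorous in the appendix, explains the rate. Observational neighbors typically lie at distance $H=N^{-1/d}$. About $n\epsilon^{2d}$ trial units have both a treated and a control neighbor within $\epsilon H$. After a polynomial correction, each such triple has bias of order $\epsilon^{\bar s}H^s$. The squared error is then of order $\epsilon^{2\bar s}H^{2s}+1/(n\epsilon^{2d})$, which we optimize over $\epsilon\le1$.

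This argument builds on earlier ones. Keeping only close pairs appears in [RLTV08, GH20], and regression-corrected matching in [AI11]. Correcting a close pair by a polynomial fitted at a coarser scale is due to Aronow and Lopatto [AL26] and Dobriban et al. [DMRW26], who estimate a constant variance under density bounds. We need triples from samples of unequal size, and we allow covariate distributions with no density.

## 4 Theoretical guarantee

Define
$$R(n,N)=\frac1n+\big(n^{\bar s}N^{2s}\big)^{-1/(d+\bar s)}=\frac1n\left\{1+\Big(\frac{n^d}{N^{2s}}\Big)^{1/(d+\bar s)}\right\}.$$

**Theorem 1.** *Suppose Assumption 1 holds and*

1. *the regressions have versions with $\|\mu_0\|_s,\|\mu_1\|_s\le L$;*
2. *each observational arm covers the trial: $\mathbb P(X\in S\mid E^{\rm Unc})\le\kappa\,\mathbb P(X\in S,T=t\mid E^{\rm Conf})$ for all Borel $S$ and $t=0,1$;*
3. *$\eta(x)=\theta_0^\top x$ for some $\theta_0$;*
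4. *$\mathbb E[XX^\top\mid E^{\rm Unc}]\succeq\gamma I$, with $\gamma>0$;*
5. *$\mathbb E[Y^2\mid X,T]\le\sigma^2$ in both populations;*
6. *$\nu\le e(X)\le1-\nu$, with $0<\nu\le1/2$.*

*Then*
$$\mathbb E\|\hat\theta-\theta_0\|^2\le C\,R(n,N).$$
*Moreover, if $X$ is a fresh observational draw and $\mathbb E(\hat\omega(X)-\omega(X))^2\le r$, then*
$$\big\{\mathbb E(\hat\tau(X)-\tau(X))^2\big\}^{1/2}\le\sqrt r+C\sqrt{R(n,N)}.$$

Let $R^*(n,N)=\inf_{\tilde\theta}\sup\mathbb E\|\tilde\theta-\theta_0\|^2$. The infimum is over all estimators, and the supremum is over all laws satisfying the hypotheses of Theorem 1.

**Theorem 2.** *Suppose $L>0$, $\kappa>2$, $\gamma\le1/100$ and $\sigma\ge1$. Then, for all $1\le n\le N$:*

*(a) For every $s>0$,*
$$R^*(n,N)\ge \frac cn\left\{1+\Big(\frac{n^d}{N^{2s}}\Big)^{1/(d+s)}\right\}.$$

*(b) For every $s>1$ and $\zeta>0$, there is $c_\zeta>0$, independent of $n$ and $N$, with*
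$$R^*(n,N)\ge c_\zeta\,n^{-\zeta}R(n,N).$$

Thus $R^*\asymp R$ when $s\le1$ or $N^{2s}\gtrsim n^d$, and $R^*=n^{-o(1)}R$ in all cases. Part (a) also shows that $N^{2s}\gtrsim n^d$ is necessary for the parametric rate. For comparison, the bound of [KPS18] is parametric only when $N^{2s}\gtrsim n^{d+2s}$.

The table gives the exponent $\alpha$ in the squared error $n^{-\alpha}$ for $\theta_0$ when $N=n$ and $s<d/2$.

| | [KPS18] | Matching [HM24] | Minimax |
|---|---|---|---|
| $s\le1$ | $2s/(2s+d)$ | $2s/d$ | $3s/(d+s)$ |
| $s>1$ | $2s/(2s+d)$ | $2s/d$ | $(2s+1)/(d+1)$ |
| $s=1,\ d=4$ | $1/3$ | $1/2$ | $3/5$ |
| $s=2,\ d=10$ | $2/7$ | $2/5$ | $5/11$ |

For $\hat\tau$, the gain is in the constant. Its error still contains that of $\hat\omega$, but with coefficient one. Since $R\le2/n+N^{-2s/d}$, the squared error of the correction is $O(1/n)+o(r)$ when $r\asymp N^{-2s/(2s+d)}$.

Condition 1 replaces the assumed first-stage rate of [KPS18]. If their estimator does better on a particular law, that advantage can be kept by projecting it onto the ball of radius $t\sqrt R$ around $\hat\theta$. With probability at least $1-C/t^2$ the ball contains $\theta_0$. The projection's error is then at most the smaller of their error and $2t\sqrt R$.

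Condition 2 strengthens their one-way overlap by requiring it in each arm. It forces $\kappa\ge2$ and imposes nothing outside the trial population.

Conditions 3, 4 and 6 are theirs, with explicit constants. In Theorem 1, the regressor $x$ can be replaced by any bounded feature vector, including an intercept, with the same proof. Condition 5 uses conditional second moments where they use unconditional fourth moments.

The lower bound follows the strategy of [AL26] in three respects: matching finitely many density-weighted moments in sparse cells, writing interpolants as sums of products, and reweighting the prior under Poisson sampling. The new difficulty is that we must interpolate outside a set of probability about $U^{-2d}$ at smoothness cost $U$. Excluding all close pairs would discard probability about $U^{-d}$, which is too much. Lemmas 3 and 4 in the appendix give the required bound, and Lemma 5 turns it into a prior.

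## 5 Discussion

Linear hidden confounding can be learned polynomially faster than the regression it biases. When the parametric rate is out of reach, the optimal exponent is set by close triples of a trial unit, a treated unit and a control.

Some questions remain open. For $s>1$ in the nonparametric regime, we have not determined whether the factor $n^{o(1)}$ can be removed. The prior for Theorem 2(b) uses observational atoms, so we do not claim that bound for the smaller class with bounded densities. The prior for Theorem 2(a) does have bounded densities and strong treatment overlap. Finally, Algorithm 1 takes $s$ as known, and we have not studied it empirically.

## References

[AI11] A. Abadie and G. Imbens. Bias-corrected matching estimators for average treatment effects. *J. Bus. Econom. Statist.* 29, 2011.

[AK21] T. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 2021.

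[AL26] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[DMRW26] E. Dobriban, R. Mukherjee, J. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[Don94] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[GH20] Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.

[HM24] H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

[Kal20] N. Kallus. Generalized optimal matching methods for causal inference. *JMLR* 21, 2020.

[KPS18] N. Kallus, A. M. Puli and U. Shalit. Removing hidden confounding by experimental grounding. *NeurIPS*, 2018.

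[Li24] H. H. Li. Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.

[PR93] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

[RLTV08] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[Sto82] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[Y+20] S. Yang et al. Data fusion methods for the heterogeneity of treatment effect and confounding function. arXiv:2007.12922.

## A Proofs

### A.1 The upper bound

**Proof of Lemma 1.** In (1), replace each outcome by its conditional mean and substitute $\tau(x)=\mu_1(x)-\mu_0(x)+\theta_0^\top x$. The terms in $\mu_t$ total at most $LI_t$ in absolute value. The remaining bias is $\theta_0^\top(\sum_ia_iX_i^{\rm Unc}-\mathbf e_k)$. ∎

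We use three facts.

**(F1)** For $k\ge1$, any $k$ real polynomials of degree at most $q$ in $d$ variables realize at most $C(d,q)k^d$ sign vectors in $\{-,0,+\}^k$ [PR93].

**(F2)** If $v_0,\dots,v_k$ are iid in $\mathbb R^D$, then with probability at least $1-2D/(k+1)$ we can write $v_0=\sum_{j\ge1}w_jv_j$ with $\|w\|\le1$.

To see this, let $(p_{ij})$ be the orthogonal projection onto the column space of the matrix with rows $v_i^\top$. Then $v_0=\sum_{j\ge0}p_{0j}v_j$ and $\sum_{j\ge1}p_{0j}^2=p_{00}(1-p_{00})$. If $p_{00}\le1/2$, take $w_j=p_{0j}/(1-p_{00})$. Exchangeability gives $\mathbb Ep_{00}\le D/(k+1)$, and Markov's inequality gives the claim.

**(F3)** Given a law $P$, disjoint sets $S_1,\dots,S_k$ and an integer $M\ge1$, list each $P(\cdot\mid S_i)$ exactly $\lfloor MP(S_i)\rfloor$ times. The list has at most $M$ entries. Their sum divided by $M$ is dominated by $P$ and has mass at least $P(\bigcup_iS_i)-k/M$.

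**Proof of Theorem 1.** In the trial, $|\tau|\le2\sigma$ and $|\omega|\le2L$, so $\gamma\|\theta_0\|^2\le(2\sigma+2L)^2$. The conditional variance of (1) is at most $\sigma^2\nu^{-2}(\|a\|^2+\|b\|^2)$. With Lemma 1, this gives
$$\mathbb E(\hat\theta_k-\theta_{0k})^2\le C\,\mathbb E\min V_k.$$
We show that for every $\epsilon\in(0,1]$,
$$\mathbb E\min V_k\le C\Big(\epsilon^{2\bar s}N^{-2s/d}+\frac1{n\epsilon^{2d}}\Big).\tag{3}$$
The choice $\epsilon^{2(d+\bar s)}=\min(1,N^{2s/d}/n)$ then gives the first claim. The second follows from $|\hat\tau-\tau|\le|\hat\omega-\omega|+\sqrt d\,\|\hat\theta-\theta_0\|$ and Minkowski's inequality.

To prove (3), it suffices to exhibit good weights. These may depend on the unknown law and on extra randomness. Since $\min V_k\le V_k(0,0)=1$, we may assume that $N$ exceeds any fixed constant.

*Step 1: independent blocks.* Let $P$ be the trial covariate law, and put $\vartheta=\gamma/(8d)$ and $D=\binom{d+\ell}{d}$. Fix an integer $k_0\ge4D/\vartheta$. For a small constant $c_0$, set
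$$m=\lfloor(c_0N)^{1/d}\rfloor,\qquad H=1/m,\qquad M=\lceil m^d/\vartheta\rceil\asymp N.$$
Apply (F3) to the grid cubes of side $H$. This gives laws $P_i$, each carried by one cube, such that $M^{-1}\sum_iP_i\le P$ has mass at least $1-\vartheta$.

Extend both samples to infinite sequences, and use independent Poisson numbers of observations with means $n/2$ and $N/2$. By Chebyshev's inequality, these exceed the available samples with probability at most $4/n$. On that event we use $\min V_k\le1$.

By condition 2 and Poisson thinning, we can extract the following mutually independent processes for each block $i$:

- trial points, with intensity $\frac n{2M}P_i$;
- in each observational arm, *partners* and *helpers*, each with intensity $\frac N{4\kappa M}P_i$.

Choose $c_0$ so small that a block has at least $k_0$ helpers in both arms with probability at least $1-\vartheta$. Discard the other blocks. In each retained block, select $k_0$ helpers $h_{t1},\dots,h_{tk_0}$ at random from arm $t$. They are iid from $P_i$.

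*Step 2: fine cells.* Let $\mathbf m(x)\in\mathbb R^D$ list the monomials of degree at most $\ell$. Using the pseudoinverse, set
$$w^t(x)=[\mathbf m(h_{t1})\ \cdots\ \mathbf m(h_{tk_0})]^+\,\mathbf m(x).$$
This is a polynomial in $x$. Call $x$ *regular* if, for both $t$,
$$\|w^t(x)\|\le1\quad\text{and}\quad\sum_jw^t_j(x)\mathbf m(h_{tj})=\mathbf m(x).$$
By (F2), the expected $P_i$-mass of the irregular points is at most $\vartheta$.

Let $x_*$ be a corner of the block's cube. Partition the regular points of the cube according to the grid cell of side $\epsilon$ that contains
$$\big((x-x_*)/H,\ w^0(x),\ w^1(x)\big).$$
This cell is determined by the signs of $O(1/\epsilon)$ polynomials of bounded degree. By (F1), there are at most $C_1\epsilon^{-d}$ nonempty pieces. Apply (F3) to $P_i$ and these pieces, with $B=\lceil C_1\epsilon^{-d}/\vartheta\rceil$ in place of $M$, to obtain laws $P_{ij}$. Adding up the four losses, the measure
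$$\bar P=\mathbb E\Big[\frac1{MB}\sum_{i,j}P_{ij}\Big]\le P$$
has mass at least $1-4\vartheta$. Hence $\int xx^\top d\bar P\succeq(\gamma-4d\vartheta)I=\gamma I/2$.

*Step 3: triples.* Given the helpers, thin the trial and partner processes into the components $P_{ij}/B$. A component contains a trial point and a partner from each arm with probability
$$\pi=\big(1-e^{-n/(2MB)}\big)\big(1-e^{-N/(4\kappa MB)}\big)^2\asymp\frac n{NB^3},$$
independently across components. Select one triple $(x,y_0,y_1)$ at random from each such component. Put $n_*=\pi MB\asymp n\epsilon^{2d}$. Then
$$\Sigma:=\mathbb E\sum_{\rm triples}xx^\top=n_*\int xx^\top d\bar P\succeq\tfrac12\gamma n_*I.$$
The numbers $S_i$ of triples in the blocks are independent. Each is conditionally binomial with at most $B$ trials, and $B\pi\le C$. Therefore
$$\sum_i\mathbb ES_i^2\le Cn_*,\qquad\mathbb E\Big(\sum_iS_i\Big)^2\le n_*^2+Cn_*.\tag{4}$$

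*Step 4: weights.* Give the three units of a triple the weight $a_x=\mathbf e_k^\top\Sigma^{-1}x$, so that $|a_x|\le C/n_*$. Add $a_x\{w_j^t(x)-w_j^t(y_t)\}$ to the weight of helper $h_{tj}$. All other weights are zero.

The vector $\sum a_xx$ has mean $\mathbf e_k$ and is a sum over independent blocks. By (4),
$$\mathbb E\Big[\|a\|^2+\|b\|^2+\Big\|\sum a_xx-\mathbf e_k\Big\|^2\Big]\le\frac C{n_*^2}\sum_i\mathbb ES_i^2\le\frac C{n_*}.$$

For $\|f\|_s\le1$, a triple contributes $a_x$ times
$$f(x)-f(y_t)-\sum_j\{w^t_j(x)-w_j^t(y_t)\}f(h_{tj})\tag{5}$$
to the imbalance in arm $t$. Since $x$ and $y_t$ are regular, (5) vanishes on polynomials of degree at most $\ell$. We may thus replace $f$ by its Taylor remainder $f_*$ at $x_*$, which satisfies $|f_*|\le CH^s$ on the cube.

We also have $|f_*(x)-f_*(y_t)|\le C\epsilon^{\bar s}H^s$, because $\|x-y_t\|\le\sqrt d\,\epsilon H$. For $s\le1$ this is the Hölder condition, and for $s>1$ it follows from $\|\nabla f_*\|\le CH^{s-1}$. Each coefficient in the sum in (5) is at most $\epsilon$ in absolute value. Hence
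$$I_t\le C\epsilon^{\bar s}H^sn_*^{-1}\sum_iS_i,$$
and (4) gives (3). ∎

### A.2 A testing reduction

Put $Q=[0,1]^d$, $Q^+=[-\frac12,\frac32]^d$ and $\Lambda=\min(2,\sqrt{\kappa/2})>1$. We describe the model in one rescaled cell by a *state* $\xi=(f,v_0,v_1,g)$ of amplitude $A\ge1$, consisting of:

- a Borel function $f:Q\to[1,\Lambda]$;
- measures $v_t$ on $Q$ of mass at most $\Lambda$, each equal to $\alpha_t\,\mathrm{Leb}$ plus finitely many atoms, with $\alpha_t\ge1$;
- a pair $g=(g_0,g_1)$ of functions on $Q^+$ with $\|g\|_s:=\max_t\|g_t\|_s\le A$.

Let $\xi_0=(1,\mathrm{Leb},\mathrm{Leb},0)$.

A *configuration* $\mathbf w=(\mathbf x,\mathbf y,\mathbf z)$ consists of finite lists of trial, treated and control locations in $Q$. Its *type* is the triple of lengths $(|\mathbf x|,|\mathbf y|,|\mathbf z|)$, and $|\mathbf w|$ is their sum. On each type, define
$$D_\xi=(f\,\mathrm{Leb})^{\otimes|\mathbf x|}\otimes v_1^{\otimes|\mathbf y|}\otimes v_0^{\otimes|\mathbf z|}.$$
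Let $g[\mathbf w]$ be the vector with entries $(g_1-g_0)(x_i)$, $g_1(y_j)$ and $g_0(z_l)$. Let $\iota$ have entry one at the trial points and zero at the others.

Take a measure $\Pi$ on states with mass in $[1,2]$, a number of cells $J=m^d$ with $m$ a positive integer, and a separation $\delta>0$. Put $\lambda_0=20n/J$ and $\lambda=20N/J$. Let $\mathbb Q$ be the probability law of $(\xi,\mathbf w)$ proportional to
$$\frac{\lambda_0^{|\mathbf x|}\lambda^{|\mathbf y|+|\mathbf z|}}{|\mathbf x|!\,|\mathbf y|!\,|\mathbf z|!}\,D_\xi(d\mathbf w)\,\Pi(d\xi).\tag{6}$$
The empty configuration shows that the normalizing constant is at least one, so (6) dominates $\mathbb Q$.

Call a random vector *balanced* if every product of an odd number of distinct coordinates has mean zero. Under $\mathbb Q(\cdot\mid\mathbf w)$, set
$$\mathcal C(\mathbf w)=\begin{cases}0&\text{if }g[\mathbf w]+\iota\text{ is balanced},\\ |\mathbf x|\,\delta^2&\text{otherwise, if }g[\mathbf w]\text{ is balanced},\\ |\mathbf w|\,A^2\delta^2&\text{otherwise.}\end{cases}$$

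**Lemma 2.** *There is $c_1\in(0,1)$ such that, if $\delta AJ^{s/d}\le c_1$ and $J\,\mathbb E_{\mathbb Q}\mathcal C\le c_1$, then $R^*(n,N)\ge\delta^2/4$.*

**Proof.** Divide $[0,1]^d$ into $J$ cubes, and identify each with $Q^+$ through a rescaled coordinate $u=u(x)$. Assign a state to each cube. Let the trial covariate law be the normalized sum of the transported measures $f\,\mathrm{Leb}$. Let the observational law of $(X,T)$ be the normalized sum of the transported measures $v_t$, placed on $\{T=t\}$.

Condition 2 holds with constant $2\Lambda^2\le\kappa$. The trial law is at least half the uniform law on the union of the inner cubes, whose covariance is at least $I/48$. This gives condition 4.

Fix a smooth cutoff $\chi$ that equals one on $Q$ and is supported in the interior of $Q^+$. Under hypothesis $\pm$, set
$$\theta_0=\pm\delta\mathbf e_1,\qquad\mu_t(x)=\pm\delta\,(\mathbf e_1^\top x)\,\chi(u)g_t(u),\qquad\tau(x)=\omega(x)+\theta_0^\top x.$$
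Then $\|\mu_t\|_s\le C\delta AJ^{s/d}\le L$ for small $c_1$. All outcomes take values in $\{-1,1\}$. In the trial, let $e=1/2$ and $\mathbb E[Y\mid X,T]=(2T-1)\tau(X)/2$. The sign $(2T-1)Y$ has mean $\tau(X)/2$, and $T$ is independent of this sign and $X$, so $T$ carries no further information.

These laws are compatible with Assumption 1. Away from atoms, the observational propensity lies in $[1/3,2/3]$. There we choose the means of the unobserved potential outcomes so that $\mathbb E[Y(t)\mid X]=(2t-1)\tau(X)/2$, and we give the trial the same conditional law of $(Y(0),Y(1))$. The atoms have trial probability zero. At an atom, we adjust the unobserved mean in the more probable arm to make the effect equal $\tau$, and set the other unobserved mean to zero. All these means are $O(\delta A)$, so they are feasible for small $c_1$.

Draw the states independently from the prior proportional to
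$$\exp\Big\{\lambda_0\int_Q f+\lambda v_0(Q)+\lambda v_1(Q)\Big\}\,\Pi(d\xi).$$
In each cell, observe Poisson samples with intensities $\lambda_0f\,\mathrm{Leb}$, $\lambda v_1$ and $\lambda v_0$. The cells are independent, and in each one $(\xi,\mathbf w)$ has law $\mathbb Q$ under both hypotheses. Given $(\xi,\mathbf w)$, the observed signs are independent with means
$$\pm\delta\,b_i\,(g[\mathbf w]+\iota)_i\in[-\tfrac12,\tfrac12],$$
where $b_i\in[0,1]$ depends only on the point's location and group.

We claim that the squared Hellinger distance between the two laws of the signs given $\mathbf w$ is at most $C\mathcal C(\mathbf w)$. Expand the product likelihood in the means. Its even terms agree under the two hypotheses, and balance makes the odd terms average to zero. This proves the first case.

Next, shifting the means within $[-\frac12,\frac12]$ by a vector of norm at most $h$ costs squared Hellinger distance at most $Ch^2$. By convexity, the same holds after mixing. This proves the third case. In the second case, deleting $\iota$ costs at most $C|\mathbf x|\delta^2$ under each hypothesis and makes the two laws equal. The triangle inequality completes the claim.

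Summing over cells, the two mixtures have total variation distance at most $1/4$ when $c_1$ is small. Every test therefore has error probabilities summing to at least $3/4$. By Chebyshev's inequality, the Poisson samples contain at least $n$ and $N$ units except with probability at most $0.12$. Apply any estimator to random subsamples of these sizes, and test by the sign of its first coordinate. Its worst-case risk $\mathcal R$ satisfies $2(0.12+\mathcal R/\delta^2)\ge3/4$, so $\mathcal R\ge\delta^2/4$. ∎

**Proof of Theorem 2(a).** First take $J=A=1$ and let $\Pi$ be the point mass at $\xi_0$. Then $\mathbb E_{\mathbb Q}\mathcal C\le20n\delta^2$, so Lemma 2 gives $R^*\ge c/n$. It remains to treat $n^d>N^{2s}$.

Under $\Pi$, let $f$ be a constant drawn uniformly from three distinct values in $[1,\Lambda]$. Independently, draw $\alpha=(\alpha_0,\alpha_1)$ uniformly from $\{(1,\Lambda),(\Lambda,1)\}$, and set $v_t=\alpha_t\mathrm{Leb}$. Choose functions $\varphi(f)$ and $\psi(\alpha)$ such that
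$$\mathbb E\varphi=\mathbb E[f(1-\varphi)]=\mathbb E[f^2(1-\varphi)]=0,\qquad\mathbb E[\alpha_1\psi]=\mathbb E[\alpha_0(1+\psi)]=0.$$
The first linear system is Vandermonde, and the second is nonsingular because $\Lambda>1$. For a large constant $A$, let $g_0,g_1\in\{-A,A\}$ be constant functions, conditionally independent given $(f,\alpha)$, with
$$\mathbb E[g_1\mid f,\alpha]=\varphi\psi,\qquad\mathbb E[g_0\mid f,\alpha]=\varphi(1+\psi).$$

Conditioning on $\mathbf w$ reweights $\Pi$ by $f^{|\mathbf x|}\alpha_1^{|\mathbf y|}\alpha_0^{|\mathbf z|}$. We check that $g[\mathbf w]+\iota$ is balanced in two cases.

- If $|\mathbf x|=0$, every odd product is a constant multiple of $g_0$ or $g_1$. Its mean vanishes because $\mathbb E\varphi=0$.
- If $|\mathbf x|\ge1$ and $|\mathbf w|\le2$, only single coordinates matter. A trial coordinate has conditional mean $1-\varphi$, which is orthogonal to $f$ and $f^2$. An observational coordinate has mean zero by the equations for $\psi$.

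Take $J=\lceil(nN^2)^{1/(2d+2s)}\rceil^d$. Then $J\ge N$, so $\lambda_0\le\lambda\le20$. Summing (6) over the remaining types, which have $|\mathbf x|\ge1$ and $|\mathbf w|\ge3$, gives
$$J\,\mathbb E_{\mathbb Q}\mathcal C\le CJ\delta^2\lambda_0\lambda^2\le C\delta^2nN^2/J^2.$$
Lemma 2 applies with $\delta=cJ^{-s/d}$. It yields $R^*\ge c(nN^2)^{-s/(d+s)}$, which is the second term in (a). ∎

### A.3 The lower bound for $s>1$

In Lemmas 3–5, assume $1<s<d/2$, and fix $p\in(d-1,d)$ and an integer $K\ge1$. Constants may depend on $p$ and $K$.

**Lemma 3.** *To each set $\mathbf y\subset Q$ of at most $K$ points one can measurably assign at most $Kd$ polynomials with the following properties. They have degree at most $K$ and coefficients bounded by $C$, they vanish on $\mathbf y$, and they are bounded by one on $Q$. Moreover, if $F_{\mathbf y}$ is the maximum of their absolute values and $W(\mathbf y)=\int_QF_{\mathbf y}^{-p}$, then*
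$$\int_{Q^k}W(\mathbf y)^{2s}\,d\mathbf y\le C\qquad(k\le K).$$

**Proof.** For the empty set, use the polynomial $1$. Otherwise order the points $y_1,\dots,y_k$ lexicographically. Choose a unit vector $\mathbf e$ such that the projections $t_j=\mathbf e^\top y_j$ satisfy
$$|t_j-t_l|\ge c\|y_j-y_l\|\quad\text{for all }j,l.$$
For small $c$, a union bound shows that a uniformly random direction works with positive probability. After halving $c$, we may take the first suitable vector in a fixed finite net, which makes the choice measurable.

For each $j$ we build a polynomial map $\Phi_j:\mathbb R^d\to\mathbb R^d$. Start with $u\mapsto u-y_j$. For each $l\ne j$ in turn, let $P_l$ be the orthogonal projection onto the line spanned by the current map's value at $y_l$, or onto a fixed line if that value is zero. Multiply the map on the left by
$$I-P_l+(\mathbf e^\top u-t_l)P_l.$$
This creates a zero at $y_l$ and keeps the earlier zeros. The result has the form
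$$\Phi_j(u)=M_j(\mathbf e^\top u)(u-y_j),\qquad\det M_j(t)=\prod_{l\ne j}(t-t_l),$$
with $\|M_j(t)\|\le C$ for $|t|\le\sqrt d$. Our polynomials are the components of all the $\Phi_j$, divided by a large constant.

Fix $t\notin\{t_1,\dots,t_k\}$ with $|t|\le\sqrt d$. Let $t_j$ be nearest to $t$, and write $M=M_j(t)$. Since $|t-t_l|\ge|t_j-t_l|/2$,
$$|\det M|\ge c\prod_{l\ne j}\|y_j-y_l\|.$$
On the hyperplane $\mathbf e^\top u=t$, the map $\Phi_j$ is affine. Let $h$ be the distance from $M\mathbf e$ to $M(\mathbf e^\perp)$, so that $0<h\le C$. The map multiplies $(d-1)$-dimensional volume by $|\det M|/h$, and its image is a hyperplane at distance $h|t-t_j|$ from the origin. Since $d-1<p<d$,
$$\int_{\mathbf e^\top u=t}\|\Phi_j(u)\|^{-p}\,du=\frac{Ch}{|\det M|}\big(h|t-t_j|\big)^{d-1-p}\le C\,\frac{|t-t_j|^{d-1-p}}{|\det M|}.$$
The exponent $d-1-p$ exceeds $-1$. Integrating over $t$ therefore gives
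$$W(\mathbf y)\le C\sum_j\prod_{l\ne j}\|y_j-y_l\|^{-1}.$$
The $2s$-th power of each summand is integrable over $Q^k$ because $2s<d$. ∎

**Lemma 4.** *Let $U\ge1$. There are a set $\mathcal B\subset\{|\mathbf w|\le K\}$ and pairs of functions $G_{\mathbf w}$ on $Q^+$, for $|\mathbf w|\le K$, such that:*

1. *$G_{\mathbf w}[\mathbf w]=\iota$ off $\mathcal B$, and $G_{\mathbf w}=0$ on $\mathcal B$.*
2. *Both $G_{\mathbf w}$ and membership in $\mathcal B$ are symmetric in $\mathbf x$ and depend on $\mathbf y,\mathbf z$ only through their underlying sets.*
3. *For each type and each $(\mathbf y,\mathbf z)$, there is an expansion $G_{\mathbf w}=\sum_r\psi_r\prod_i\phi_{ri}(x_i)$, measurable in $(\mathbf y,\mathbf z)$, with at most $C(\log3U)^K$ terms, $\|\psi_r\|_s\le CU$ and $|\phi_{ri}|\le1$.*
4. *Every configuration in $\mathcal B$ has a trial point, and $D_{\xi_0}(\mathcal B)\le CU^{-2p}$.*

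**Proof.** Fix the set $\mathbf y$. For $x\in Q$, let $P_x$ be the first polynomial from Lemma 3 with $|P_x(x)|=F_{\mathbf y}(x)$. Let $\rho(x)$ be $F_{\mathbf y}(x)$ rounded up to a power of two, with $\rho(x)=0$ if $F_{\mathbf y}(x)=0$. For a list $\mathbf u$ of at most $K$ points, define
$$\Gamma(\mathbf u)=\min_{h\in\{1,1/2,1/4,\dots\}}h^{-s}\prod_{x\in\mathbf u}\max\{1,h/\rho(x)\}.$$
When this is finite, take the largest minimizing $h$, put $h_x=\max\{h,\rho(x)\}$, and set
$$\Psi_{\mathbf u}(u)=\prod_{x\in\mathbf u}\left(1-\frac{\sin(P_x(u)/h_x)}{\sin(P_x(x)/h_x)}\right).\tag{7}$$
This function equals one on $\mathbf y$ and zero on $\mathbf u$. Each denominator has absolute value at least $\rho(x)/(4h_x)$.

Any product of the numerators has derivatives of order $i\le\ell+1$ bounded by $Ch^{-i}$ on $Q^+$. Its Hölder norm is therefore at most $Ch^{-s}$. So for every sublist $\mathbf u'$,
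$$\Big\|\prod_{x\in\mathbf u'}\frac{4h_x}{\rho(x)}\sin(P_x(\cdot)/h_x)\Big\|_s\le C\,\Gamma(\mathbf u).\tag{8}$$

Remove repetitions from $\mathbf z$, and define
$$G_{\mathbf w}=\begin{cases}(-\Psi_{\mathbf z},\,1-\Psi_{\mathbf z})&\text{if }\Gamma(\mathbf z)\le U,\\(0,\,1-\Psi_{\mathbf x})&\text{if }\Gamma(\mathbf z)>U\ge\Gamma(\mathbf x),\\(0,0)&\text{otherwise.}\end{cases}$$
Let $\mathcal B$ be the set on which the last case occurs. Properties 1 and 2 follow directly. The empty list has $\Gamma=1$, so configurations in $\mathcal B$ have a trial point.

For property 3, the first case does not depend on $\mathbf x$, and (8) bounds its norm. When $\Gamma(\mathbf z)>U$, partition the lists $\mathbf x$ into product sets according to the labels $(P_{x_i},\rho(x_i))_i$. On each such set, $\Gamma(\mathbf x)$ and all the $h_{x_i}$ are constant. Because $s\ge1$, the bound $\Gamma(\mathbf x)\le U$ forces every $\rho(x_i)\ge1/U$. Hence at most $C(\log3U)^K$ product sets contribute. On each of them, expanding (7) gives functions of the form (8), multiplied by factors of modulus at most one that each depend on a single $x_i$. The indicator of the product set is absorbed into these factors.

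For property 4, let $l=\lfloor s\rfloor$. Order the values $\rho(x)$, $x\in\mathbf u$, as $\rho_1\le\rho_2\le\cdots$, padding with ones if needed. Taking $h=\rho_{l+1}$ gives
$$\Gamma(\mathbf u)\le\rho_{l+1}^{-(s-l)}\prod_{i\le l}\rho_i^{-1}.$$
Suppose the points of $\mathbf u$ are independent and uniform. Sum over the choices of points that supply these factors, and apply Jensen's inequality to the fractional power. Since $\rho\ge F_{\mathbf y}$ and $W\ge1$, we obtain
$$\mathbb E[\Gamma(\mathbf u)^p\mid\mathbf y]\le CW(\mathbf y)^s.$$
Under $D_{\xi_0}$ on each type, $\mathbf x$ and $\mathbf z$ are independent given $\mathbf y$. By Markov's inequality, the conditional probability of $\mathcal B$ is at most $CU^{-2p}W(\mathbf y)^{2s}$. Lemma 3 completes the proof. ∎

The interpolant $G_{\mathbf w}$ depends on the observed locations, so it cannot be used directly as a regression function. The next lemma reproduces its effect with a prior chosen before sampling.

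**Lemma 5.** *For a sufficiently large constant $C_2$ and $A=C_2U(\log3U)^{K^2}$, there is a measure $\Pi$ on states of amplitude $A$, with mass in $[1,2]$, such that:*

1. *$(g+G_{\mathbf w})[\mathbf w]$ is balanced given $\mathbf w$, for $\mathbb Q$-almost every $\mathbf w$ with $|\mathbf w|\le K$;*
2. *$\int D_\xi(\mathcal B)\,\Pi(d\xi)\le CU^{-2p}$.*

**Proof.** Regard $g$ as a function on $\{0,1\}\times Q^+$, so that $g^{\otimes q}$ is a function of $q$ such arguments. Identities between tensors are meant at every fixed argument. We construct a nonnegative kernel $\mathsf K$ on states such that, on $\{|\mathbf w|\le K\}$ and for every odd $q\le K$,
$$\int g'^{\otimes q}D_{\xi'}(d\mathbf w)\,\mathsf K(\xi,d\xi')=\big\{g^{\otimes q}-(g+G_{\mathbf w})^{\otimes q}\big\}D_\xi(d\mathbf w),\tag{9}$$
and such that
$$\int\mathsf K(\xi,d\xi')\le\tfrac12,\qquad\int D_{\xi'}(\mathcal B)\,\mathsf K(\xi,d\xi')\le\tfrac12D_\xi(\mathcal B).\tag{10}$$
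The constants $C$ below do not depend on $C_2$.

*Step 1: expansion.* Fix $\xi$, an odd $q\le K$, a type of size at most $K$, and $(\mathbf y,\mathbf z)$. By Lemma 4(3), the function
$$\mathbf x\mapsto\big\{g^{\otimes q}-(g+G_{\mathbf w})^{\otimes q}\big\}\prod_if(x_i)$$
is a linear combination of at most $C(\log3U)^{K^2}$ terms of the form
$$\psi_1\otimes\cdots\otimes\psi_q\,\prod_i\phi_i(x_i),\qquad\|\psi_r\|_s\le A,\quad|\phi_i|\le1.\tag{11}$$
Every term contains at least one factor from $G_{\mathbf w}$, so for large $C_2$ its coefficient is at most $CU/A$ in absolute value. The absolute coefficients therefore sum to at most $C/C_2$.

*Step 2: realizing one term.* For a term (11), consider the family $\xi'$ given by
$$f'=\alpha+\sum_it_i\phi_i,\qquad g'=\sum_rt'_r\psi_r,$$
$$v_1'=\alpha\,\mathrm{Leb}+\sum_jt''_j\delta_{y_j},\qquad v_0'=\alpha\,\mathrm{Leb}+\sum_lt'''_l\delta_{z_l},$$
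where $\delta_y$ is the point mass at $y$. Put $\varepsilon=(\Lambda-1)/(4K)$. This is a valid state on the open box where $|\alpha-(1+\Lambda)/2|<\varepsilon$ and all $t$-variables lie in $(0,\varepsilon)$.

For any $q'\le K$ and any type of size at most $K$, the expression $g'^{\otimes q'}D_{\xi'}$ is a polynomial of degree at most $2K$ in these variables. Consider its coefficient on the monomial that contains every $t$-variable once and does not contain $\alpha$. At $\alpha=0$, the expression is homogeneous in each of the four groups of $t$-variables. The coefficient therefore vanishes unless $q'=q$ and the type is the one we fixed. In that case it equals $q!\,|\mathbf x|!\,|\mathbf y|!\,|\mathbf z|!$ times the symmetrization of
$$(\psi_1\otimes\cdots\otimes\psi_q)\,\Big(\prod_i\phi_i(x_i)\,d\mathbf x\Big)\otimes\delta_{\mathbf y}\otimes\delta_{\mathbf z}.\tag{12}$$
Here symmetrization averages over permutations of the tensor factors and permutations within each list.

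By Lagrange interpolation, this coefficient is a linear combination of the polynomial's values on a fixed finite grid in the box. The interpolation weights are bounded by $C$ and are the same for every $q'$ and every type. Wherever a weight is negative, replace it by its absolute value and replace $g'$ by $-g'$. This changes nothing for odd $q'$.

We obtain a nonnegative measure on states, of mass at most $C$. Its integral of $g'^{\otimes q'}D_{\xi'}$ is the symmetrization of (12) at the chosen order and type. The integral is zero at every other odd order $q'\le K$ or type of size at most $K$.

*Step 3: the kernel.* Combine these measures using the coefficients from Step 1, absorbing their signs into $\psi_1$. Integrate $(\mathbf y,\mathbf z)$ against $v_1^{\otimes|\mathbf y|}\otimes v_0^{\otimes|\mathbf z|}$, and sum over $q$ and the types. This defines $\mathsf K$. The right side of (9) is already symmetric by Lemma 4(2), so (9) holds. The mass of $\mathsf K(\xi,\cdot)$ is at most $C/C_2$.

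Every state generated from $(\mathbf y,\mathbf z)$ satisfies
$$f'\le2f,\qquad v_1'\le2v_1+\sum_j\delta_{y_j},\qquad v_0'\le2v_0+\sum_l\delta_{z_l}.$$
Insert these bounds into $D_{\xi'}(\mathcal B)$, expand, and integrate over $(\mathbf y,\mathbf z)$. There are boundedly many terms. In each, the observational locations are variables integrated against products of $v_1$ and $v_0$, with some variables repeated. Unused variables contribute a factor of at most two each.

Deleting repetitions preserves membership in $\mathcal B$, so every term is at most $CD_\xi(\mathcal B)$. The total weight attached to each $(\mathbf y,\mathbf z)$ is at most $C/C_2$. Hence
$$\int D_{\xi'}(\mathcal B)\,\mathsf K(\xi,d\xi')\le\frac C{C_2}D_\xi(\mathcal B).$$
Taking $C_2$ large gives (10).

*Step 4: iteration.* Set $\Pi=\sum_{j\ge0}\delta_{\xi_0}\mathsf K^j$. Every state that occurs is a measurable function of finitely many locations and discrete choices, so $\Pi$ is well defined. By (10), its mass lies in $[1,2]$ and
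$$\int D_\xi(\mathcal B)\,\Pi(d\xi)\le2D_{\xi_0}(\mathcal B)\le CU^{-2p}.$$

Integrate (9) against $\Pi$. Since $\Pi=\delta_{\xi_0}+\Pi\mathsf K$ and $g=0$ at $\xi_0$, the terms $g^{\otimes q}$ cancel. This leaves
$$\int(g+G_{\mathbf w})^{\otimes q}D_\xi(d\mathbf w)\,\Pi(d\xi)=0\qquad(q\le K\text{ odd},\ |\mathbf w|\le K).$$
For almost every such $\mathbf w$, the conditional mean of $(g+G_{\mathbf w})^{\otimes q}$ thus vanishes on a countable dense set of arguments. By continuity it vanishes at all arguments. Evaluating at the points of $\mathbf w$ gives balance. ∎

**Proof of Theorem 2(b).** If $n^d\le N^{2s}$, or if $N$ is bounded, part (a) suffices. Otherwise $N^{2s/d}<n\le N$, which forces $s<d/2$. Fix $\zeta\in(0,1)$, and set
$$p=d-\zeta,\qquad K=\lceil2/\zeta\rceil,\qquad J=\lceil N^{(1+\zeta)/d}\rceil^d,$$
$$U=\big(nN^{-2s/d}\big)^{1/(2d+2)}\in[1,N^{1/2}],\qquad\delta=N^{-s/d-\zeta}/U.$$
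Take $A$ and $\Pi$ from Lemma 5. Then
$$\delta AJ^{s/d}\le C(\log3N)^{K^2}N^{-\zeta(1-s/d)}\longrightarrow0.$$

By Lemmas 4(1) and 5(1), $\mathcal C$ vanishes on $\{|\mathbf w|\le K\}\setminus\mathcal B$ and is at most $K\delta^2$ on $\mathcal B$. On the remaining configurations, $\mathcal C\le|\mathbf w|$ once $N$ is large. Since $\lambda_0\le\lambda\le20$ and every configuration in $\mathcal B$ has a trial point, (6) and Lemma 5(2) give $\mathbb Q(\mathcal B)\le C\lambda_0U^{-2p}$. Therefore
$$J\,\mathbb E_{\mathbb Q}\mathcal C\le Cn\delta^2U^{-2p}+CJ\lambda^{K+1}\le C(U/N)^{2\zeta}+CN^{1-\zeta K}\longrightarrow0.$$

Both limits are uniform in $n$, so Lemma 2 applies for all large $N$. It gives
$$R^*(n,N)\ge\tfrac14\delta^2=\tfrac14N^{-2\zeta}\big(nN^{2s}\big)^{-1/(d+1)}\ge\tfrac18\,n^{-\zeta d/s}R(n,N),$$
where the last step uses $N^{2s}<n^d$. Since $\zeta$ can be arbitrarily small, part (b) follows. ∎
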